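# The Price of Cardinal Data for Post-Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference data alone cannot guarantee successful post-training. Zhao, Dai and Awasthi showed that a model with $m$ pretrained circuits can fall short of the optimal utility by a factor of $\Omega(\sqrt m)$, even with unlimited noiseless comparisons. The natural remedy is to add numerical scores, and $O(\log^2 m)$ scores per query are known to suffice. In this work, we determine how many are needed, and find a sharp threshold at one half of the optimal utility. Guaranteeing any fixed fraction below one half takes $\Theta(\log m)$ scores per query. Guaranteeing any fixed fraction strictly between one half and one takes $\Theta(\log^2 m)$. Post-training is therefore strictly harder than voting, where $O(\log m)$ scores per voter give near-optimal outcomes. Our algorithm solves a sequence of symmetric preference games and uses scores to reweight them. It applies to every finite social choice problem: with $n$ voters, $O(\log n)$ scores per voter give distortion $2+\epsilon$ however many alternatives there are, while no function of $n$ suffices for distortion below $2$.

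## 1 Introduction

Human feedback usually reaches a language model as comparisons between responses. Comparisons are easy to collect, but they do not say how much is at stake. Zhao, Dai and Awasthi [ZDA25] proved that this loss is fundamental. They model post-training as learning to route queries to $m$ pretrained circuits. They show that every algorithm using only preferences has *distortion* $\Omega(\sqrt m)$, where distortion is the worst-case ratio of optimal to achieved utility.

The remedy they consider most promising is to supplement preferences with a little cardinal data. They point to a voting rule that reaches constant distortion with $O(\log^2 m)$ scores per voter [ABFV21]. For elections, this was recently improved to $O(\log m)$ scores and distortion $1+\epsilon$ [AFV26]. Post-training, however, must also decide which queries the model will treat alike. How much cardinal data does it need? Must that amount grow with the number of possible responses?

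We show that both answers change abruptly at distortion $2$ (Theorem 3.2).

| Fixed distortion $D$ | Earlier lower bound | Earlier upper bound | This work |
|---|---|---|---|
| $D>2$ | $\Omega(\log m)$ | $O(\log^2 m)$ | $\Theta(\log m)$ |
| $1<D<2$ | $\Omega(\log m)$ | $O(\log^2 m)$ | $\Theta(\log^2 m)$ |

*Table 1: Scores per query for post-training. The earlier lower bound [CF24] is for deterministic algorithms with a budget on each query.*

Above the threshold, the cost can also be made independent of the model. With $n$ queries, $O(\log n)$ scores per query suffice for any set of policies and any number of circuits. This matters if we regard every token sequence as a circuit, since $\log m$ is then proportional to the response length. Below the threshold, dependence on $m$ is unavoidable.

On the technical side, the threshold comes from the symmetry behind Nash learning from human feedback [MVC+24]: an equilibrium policy wins or ties at least half of its comparisons against any opponent. We enlarge the game so that each player proposes a policy together with a claim about its utility on every query. Scores are spent on auditing these claims. Symmetry protects the claims of the optimal policy, and a potential argument shows that each candidate utility level needs only a constant number of audits on average.

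### 1.1 Related works

**Preference learning and distortion.** Distortion was introduced in [PR06], and the lower bound of [ZDA25] builds on [BCH+12]. Gölz, Haghtalab and Yang [GHY25] study the distortion caused by disagreement between annotators, and show that Nash learning is minimax optimal in their model. The equilibria of Nash learning are the maximal lotteries of social choice [Fis84]. Our algorithm combines this solution concept with multiplicative updates [AHK12], used in the manner of Wald's sequential test [Wal45].

**Cardinal queries in social choice.** Amanatidis, Birmpas, Filos-Ratsikas and Voudouris introduced the model of rankings plus value queries. They obtained constant distortion with log-squared many queries per agent, in voting [ABFV21] and in matching [ABFV22], and conjectured that logarithmically many suffice. Ebadian and Shah [ES25] achieve distortion $O(\min\{n,m\}^{1/k})$ with any constant number $k$ of queries. Their bound hides a factor of $k$, so it does not give constant distortion when $k$ is logarithmic.

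The closest work is that of Amanatidis, Filos-Ratsikas and Voudouris [AFV26], who prove the conjecture for these two problems with two different deterministic mechanisms. They obtain distortion $1+\epsilon$ for voting with $O(\log m)$ queries, and $2+\epsilon$ for one-sided matching with $O(\log n)$. Applied to a set of policies $\Pi$, their voting bound gives $O(\log|\Pi|)$ scores per query, which grows with the size of the model. Our upper bound covers every feasible set with one mechanism.

Our logarithmic lower bound adapts their randomized lower bound for matching. Our log-squared lower bound places a search problem in each tier of that construction. We know of no earlier superlogarithmic lower bound for a fixed distortion greater than $1$.

**Sampling.** When utilities are normalized and voters are plentiful, it suffices to score a sample of them. Bhaskar, Kumar and Pyne [BKP26] give nearly tight bounds for elections in that regime. Like [ABFV21, AFV26], we assume no normalization.

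## 2 A formal perspective on cardinal feedback

**Formal model.** We use the model of [ZDA25]. There is a set $\mathcal Q$ of $n$ queries and a set $\mathcal S$ of $m$ circuits. A pretrained model also specifies a finite set $\mathcal Z$ of representations and a class $\Phi\subseteq\mathcal Z^{\mathcal Q}$. Post-training selects a policy from
$$\Pi=\{g\circ\phi:\ \phi\in\Phi,\ g:\mathcal Z\to\mathcal S\}.$$
A randomized router is a mixture of these policies, so it is covered by allowing randomized algorithms.

Answering query $q$ with circuit $s$ has an unknown utility $u_q(s)\ge0$. We write
$$U(\pi)=\sum_{q}u_q(\pi(q)),\qquad \mathrm{OPT}=\max_{\pi\in\Pi}U(\pi).$$
An algorithm has distortion at most $D$ if its output satisfies $\mathrm{OPT}\le D\cdot\mathbb E[U(\hat\pi)]$ on every instance.

**Preferences and scores.** The algorithm receives, for free, a ranking $\succeq_q$ of the circuits for every query, such that $s\succeq_q s'$ implies $u_q(s)\ge u_q(s')$. It may adaptively request *scores*, each of which reveals one value $u_q(s)$. It *uses $k$ scores per query* if it requests at most $kn$ scores in expectation on every instance. It is *capped at $k$* if it never requests more than $k$ scores on a single query.

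**Ceilings.** Let $\bar u_q=\max_{\pi\in\Pi}u_q(\pi(q))$. The ranking identifies a circuit attaining this value, so one score reveals it. Our bounds depend on a known number $R\ge2$ such that
$$\sum_q\bar u_q\le R\cdot\mathrm{OPT}.\tag{1}$$
For every set of policies, (1) holds with $R=n$. In post-training it also holds with $R=m$, because $\Pi$ contains the $m$ constant policies and their utilities sum to at least $\sum_q\bar u_q$.

## 3 The price of cardinal data

### 3.1 Warm-up: Why one half

Getting more than half of the optimal utility can require a binary search.

**Example 3.1.** There are two queries, the circuits are $1,\dots,m$, and both queries must use the same circuit. The first query prefers larger indices and the second prefers smaller ones. For a uniformly random $\theta$, their utilities are $\mathbf 1[s\ge\theta]$ and $\mathbf 1[s\le\theta]$. Circuit $\theta$ has total utility $2$, and every other circuit has total utility $1$.

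Each score reveals one bit, so the probability of stopping within $j$ scores and outputting $\theta$ is at most $2^j/m$. By Markov's inequality, an algorithm that requests $b$ scores in expectation has expected utility at most $1+2^j/m+b/j$ for every $j\ge1$. For fixed $b$, its distortion is at least $2-o(1)$ as $m\to\infty$.

Reaching one half requires different information. Suppose we knew the numbers $w_q=u_q(\pi^*(q))$ for an optimal policy $\pi^*$, but not $\pi^*$ itself. Weight query $q$ by $w_q$, and draw $\pi$ from an equilibrium of the weighted preference game. By symmetry,
$$\mathbb E[U(\pi)]\ \ge\ \sum_q w_q\Pr[\pi(q)\succeq_q\pi^*(q)]\ \ge\ \tfrac12\,\mathrm{OPT}.$$
After rounding, each $w_q$ has only $O(\log R)$ possible values. The difficulty is that we cannot ask for $w_q$, because we do not know which circuit to score.

### 3.2 A sharp threshold

Our main result says that this difficulty costs only a constant number of scores per possible value. It also says that the search in Example 3.1 can be forced at logarithmically many scales at once.

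**Theorem 3.2.** *Fix $D>1$. The number of scores per query needed to guarantee distortion at most $D$ on all pretrained models with $m$ circuits is*
$$\Theta(\log m)\ \text{ if } D>2,\qquad\qquad \Theta(\log^2m)\ \text{ if } D<2 .$$
*The upper bounds are achieved by deterministic algorithms. The lower bounds hold for randomized algorithms, even when utilities lie in $[0,1]$ and have no ties. The same rates hold for capped randomized algorithms.*

As $m\to\infty$, the optimal distortion with $k$ scores per query therefore tends to
$$\infty\ \text{ if } k\ll\log m,\qquad 2\ \text{ if } \log m\ll k\ll\log^2m,\qquad 1\ \text{ if } k\gg\log^2m .$$
Theorem 3.2 follows from the next two results and the binary search method of [ABFV21]. All proofs are in Appendix A.

**Theorem 3.3.** *Let $\Pi\subseteq\mathcal S^{\mathcal Q}$ be any nonempty set of policies, let $R$ satisfy (1), and fix $\epsilon\in(0,1]$.*

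*(a) A deterministic algorithm has distortion at most $2+\epsilon$ and requests $O_\epsilon(n\log R)$ scores in total. It requests $O_\epsilon(\log R\cdot\log(nR))$ scores on any one query.*

*(b) A randomized algorithm has distortion at most $2+\epsilon$ and is capped at $O_\epsilon(\log R)$. For rational inputs, it runs in time polynomial in $n$, $m$, $R$ and the bit length, given an oracle that maximizes a known additive reward over $\Pi$.*

At a high level, we discretize the possible values of $w_q$ into *levels*. A player proposes a policy and claims a level on each query. Two proposals are compared only on the queries where they claim the same level.

Two multiplicative weights steer the game. *Doubt* rises when a claim fails an audit. It increases the weight of that level in the game, and a level with too much doubt is discarded. *Trust* rises when a claim passes, and makes later audits rarer.

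Symmetry keeps the total doubt on the levels of $\pi^*$ small, so few of them are discarded. Trust cannot become negative, so about half of the claimed utility must be real. Finally, every audit increases the product of doubt and trust, which limits the number of audits.

**Theorem 3.4.** *For every integer $K\ge3$ there is a constant $C_K$ such that the following holds for all sufficiently large $m$. Over pretrained models with $m$ circuits and tie-free utilities in $[0,1]$, every algorithm using $k$ scores per query has distortion at least*
$$\max\left\{\frac{2(1-1/K)}{1+1/K+C_K(k+\log m)/\log^2m},\ \ \frac{1-1/K}{1/K+C_K(k+1)/\log m}\right\}.$$

The construction gives each pair of queries $\Theta(\log m)$ tiers of circuits. Higher tiers are worth more, but the model can serve fewer queries from them. Each tier may hide a circuit that satisfies both queries, as in Example 3.1. Such circuits are rarer in higher tiers, so all tiers matter equally, and checking one tier takes $\Omega(\log m)$ scores.

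**Learning representations is the source of the gap.** If $|\Phi|=1$, post-training splits into one election for each representation, and [AFV26] gives distortion $1+\epsilon$ with $O(\log m)$ scores per query. The barrier at $2$ therefore arises only when post-training also chooses how to group queries. The ordinal bound of [ZDA25] has the same order as the bound for elections, so it does not show this difference.

**What labelers are asked.** After learning the ceilings, the algorithm in Theorem 3.3(b) only asks whether a response has utility at least $v$. Its proof works with any upper bounds $\bar u_q$ that satisfy (1). Under the unit-sum normalization of [ZDA25], we may take $\bar u_q=1$ and $R=m$. Then $O_\epsilon(\log m)$ yes-or-no answers per query reduce distortion from $\Omega(\sqrt m)$ to $2+\epsilon$.

## 4 Elections as a case study

An election is the special case in which queries are voters, circuits are alternatives, and all policies are constant. Taking $R=n$ removes all dependence on the number of alternatives.

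**Corollary 4.1.** *Consider elections with $n\ge2$ voters and any finite number of alternatives.*

*(a) For every fixed $D>2$, distortion $D$ takes $\Theta(\log n)$ scores per voter. This is achieved by a deterministic mechanism capped at $O(\log^2n)$, and by a randomized mechanism capped at $O(\log n)$.*

*(b) For $D<2$, no number of scores depending only on $n$ suffices.*

The alternatives may be matchings in a general graph, allocations of bundles, committees or schedules. As long as agents can rank the outcomes, $O(\log n)$ scores per agent recover almost half of the optimal welfare. No structure on the feasible set or on the nonnegative valuations is needed.

## 5 Discussion

Given complete preference data, almost half of the optimal utility is available at a scoring cost that does not depend on the size of the model. For any larger fixed fraction, the $O(\log^2 m)$ method cited in [ZDA25] is optimal in the worst case.

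Our model assumes exact scores on a common scale and treats rankings as free. The hard models have $\log|\Phi|$ at least proportional to $n$. Padding them with irrelevant queries preserves the lower bounds for capped algorithms when $n\gg\log|\Phi|$, but sampling can lower the average cost in that regime.

We leave open the cost of distortion exactly $2$, the optimal dependence on $\epsilon$, and whether one algorithm can be both deterministic and capped at $O(\log R)$.

## References

[ABFV21] G. Amanatidis, G. Birmpas, A. Filos-Ratsikas, A. A. Voudouris. Peeking behind the ordinal curtain: Improving distortion via cardinal queries. *Artificial Intelligence*, 296, 2021.

[ABFV22] G. Amanatidis, G. Birmpas, A. Filos-Ratsikas, A. A. Voudouris. A few queries go a long way: Information-distortion tradeoffs in matching. *JAIR*, 74, 2022.

[AFV26] G. Amanatidis, A. Filos-Ratsikas, A. A. Voudouris. Optimal query-distortion tradeoffs for matching and voting. arXiv:2612.16854, 2026.

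[AHK12] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing*, 8, 2012.

[BCH+12] C. Boutilier, I. Caragiannis, S. Haber, T. Lu, A. D. Procaccia, O. Sheffet. Optimal social choice functions: A utilitarian view. *EC*, 2012.

[BKP26] U. Bhaskar, G. Kumar, S. Pyne. Near optimal bounds on distortion with probabilistic cardinal information. arXiv:2612.18390, 2026.

[CF24] I. Caragiannis, K. Fehrs. Beyond the worst case: Distortion in impartial culture electorates. arXiv:2307.07350, 2024.

[ES25] S. Ebadian, N. Shah. Every bit helps: Achieving the optimal distortion with a few queries. *AAAI*, 2025.

[Fis84] P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 51, 1984.

[GHY25] P. Gölz, N. Haghtalab, K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? *NeurIPS*, 2025.

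[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[MVC+24] R. Munos et al. Nash learning from human feedback. *ICML*, 2024.

[PR06] A. D. Procaccia, J. S. Rosenschein. The distortion of cardinal preferences in voting. *Cooperative Information Agents*, 2006.

[Wal45] A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16, 1945.

[ZDA25] E. Zhao, J. Dai, P. Awasthi. The limits of preference data for post-training. arXiv:2505.19964, 2025.

## A Omitted proofs

### A.1 Proposals and the preference game

Both algorithms first learn the ceilings. Queries with $\bar u_q=0$ are then ignored, and we may assume $\mathrm{OPT}>0$.

A *level* is a pair $e=(q,v)$ with $v>0$, and we write $v_e=v$. Fix a finite set $\Lambda$ of levels. A *proposal* $(\pi,w)$ consists of a policy $\pi\in\Pi$ and a set $w\subseteq\Lambda$ with at most one level for each query. Its *claimed value* is $\|w\|=\sum_{e\in w}v_e$.

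For $e=(q,v)$, the *verdict* $y_e(s)$ is $+1$ if $u_q(s)\ge v$ and $-1$ otherwise. We abbreviate $y_e(\pi(q))$ to $y_e(\pi)$. A proposal is *honest* if $y_e(\pi)=1$ for all $e\in w$.

For $\eta\le1/20$, the *fine levels* are $(q,\bar u_q(1-\eta)^i)$ for $0\le i<L$, where $L=1+\lceil\eta^{-1}\ln(R/\eta)\rceil$. The lowest fine level of $q$ has value at most $\eta\bar u_q/R$. Round each utility of an optimal policy $\pi^*$ down to a fine level, dropping the query if its utility is below all of them. By (1), this gives an honest proposal $(\pi^*,w^*)$ with
$$(1-2\eta)\,\mathrm{OPT}\le\|w^*\|\le\mathrm{OPT}.\tag{2}$$

**Lemma A.1.** *Let $c_e\ge0$ for $e\in\Lambda$, let $\lambda\ge0$, and let $\Sigma$ be a nonempty compact convex set of distributions over proposals. Using only the rankings, one can choose $\sigma\in\Sigma$ such that, for every $\sigma'\in\Sigma$ supported on honest proposals,*
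$$\mathbb E\Big[\lambda(\|w\|-\|w'\|)+\sum_{e\in w\cap w'}c_e\,y_e(\pi)\Big]\ge0,$$
*where $(\pi,w)\sim\sigma$ and $(\pi',w')\sim\sigma'$ are independent.*

*Proof.* Let $\mathrm{sgn}_q(\pi,\pi')$ be $1$, $0$ or $-1$ according as $q$ ranks $\pi(q)$ above, equal to, or below $\pi'(q)$. Define
$$A(\sigma,\sigma')=\mathbb E\Big[\lambda(\|w\|-\|w'\|)+\sum_{e=(q,v)\in w\cap w'}c_e\,\mathrm{sgn}_q(\pi,\pi')\Big].$$
This function is bilinear and skew-symmetric. By the minimax theorem, some $\sigma\in\Sigma$ has $A(\sigma,\sigma')\ge0$ for all $\sigma'\in\Sigma$.

If $(\pi',w')$ is honest and $e=(q,v)\in w'$, then $\pi(q)\succeq_q\pi'(q)$ implies $y_e(\pi)=1$. Hence $y_e(\pi)\ge\mathrm{sgn}_q(\pi,\pi')$, which proves the claim. ∎

### A.2 Proof of Theorem 3.3(a)

We first solve the problem for a given target value, spending a constant number of scores per level on average.

**Lemma A.2.** *Given $\Lambda$, $\tau>0$ and $\eta\in(0,1/20]$, a deterministic procedure requests $O_\eta(|\Lambda|)$ scores and returns a policy $\hat\pi$. Each level accounts for $O_\eta(\log(2|\Lambda|))$ of these scores. If some honest proposal has claimed value at least $\tau$, then $U(\hat\pi)\ge(1-7\eta)\tau/2$.*

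*Proof.* Let $v_{\max}=\max_e v_e$. If $\tau>|\Lambda|v_{\max}$, return any policy. Otherwise set
$$\gamma=\frac{\eta}{2v_{\max}},\qquad T=\Big\lceil\frac{|\Lambda|}{\gamma\eta^2\tau}\Big\rceil\le\frac{2|\Lambda|}{\gamma\eta^2\tau}.$$

**Defining the procedure.** Each level $e$ has a doubt $d_e$ and a trust $h_e$, both initially $1$. It also has a *buffer* $b_e$, which is a measure on circuits, initially zero. The level is *live* while $d_e\le1/\eta$. For $t=1,\dots,T$:

1. Let $\Sigma_t$ contain the distributions over proposals that use only live levels and satisfy $\mathbb E\|w\|=(1-\eta)\tau$. If it is empty, leave the loop.
2. Put $r_e=\gamma v_e/h_e$. Obtain $\sigma_t\in\Sigma_t$ from Lemma A.1 with $c_e=r_ev_ed_e$ and $\lambda=0$.
3. For each $e=(q,v)$ and $s$, add $r_e\Pr_{\sigma_t}[e\in w,\ \pi(q)=s]$ to $b_e(s)$.
4. Audit every buffer of mass at least $1$.

After the loop, audit all nonempty buffers.

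To *audit* a buffer of mass $\mu$, repeatedly score the weighted median, in the ranking, of the circuits whose verdicts are undecided. A positive verdict decides all circuits ranked at least as high. A negative verdict decides all circuits ranked at most as high. Each score at least halves the undecided mass, so after $\lceil\log_2(2/\eta)\rceil$ scores it is at most $\eta\mu/2$.

Let $Y$ be the sum $\sum_s b_e(s)y_e(s)$ with undecided verdicts replaced by $+1$. Empty the buffer and update
$$d_e\leftarrow d_e(1-\eta Y),\qquad h_e\leftarrow h_e(1+\eta Y+4\eta^2\mu).$$

At the end, let $\underline u_q(s)$ be the largest score observed at $q$ on a circuit ranked no higher than $s$, or $0$ if there is none. Return a policy $\hat\pi$ maximizing $\underline U(\pi)=\sum_q\underline u_q(\pi(q))$. Note that $\underline U\le U$.

**Bounding the number of scores.** If $\mu\le2$, then $|Y|\le\mu$ shows that both update factors are positive, and that an audit multiplies $d_eh_e$ by
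$$1-\eta^2Y^2+4\eta^2\mu(1-\eta Y)\ \ge\ 1+\eta^2\mu.\tag{3}$$
A level dies only at an audit, and its buffer then stays empty. By induction, we always have $d_e\le2/\eta$ and $d_eh_e\ge1$. Hence $h_e\ge\eta/2$ and $r_e\le1$, so every buffer does have mass at most $2$.

Trust is constant while a buffer fills. Therefore
$$\sum_{\text{audits}}h_e\mu=\gamma\sum_t\mathbb E_{\sigma_t}\|w\|\le\gamma T\tau,\tag{4}$$
where $h_e$ denotes the trust just before the audit. An audit increases $h_e$ by at most $2\eta h_e\mu$, so at the end
$$\sum_eh_e\le|\Lambda|+2\eta\gamma T\tau\le5|\Lambda|/\eta.$$
Let $F_e$ count the audits of $e$ in step 4. By (3), $(1+\eta^2)^{F_e}\le2h_e/\eta$ at the end. This gives $F_e=O_\eta(\log(2|\Lambda|))$. Multiplying over $e$ and applying the AM–GM inequality gives
$$(1+\eta^2)^{\sum_eF_e}\le(10/\eta^2)^{|\Lambda|}.$$
Thus $\sum_eF_e=O_\eta(|\Lambda|)$. Each level has at most one further audit after the loop.

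**Protecting an honest proposal.** Suppose $(\pi^\circ,w^\circ)$ is honest and $\|w^\circ\|\ge\tau$. Define
$$\Psi=\sum_{e\in w^\circ}v_ed_e\Big(1-\eta\sum_sb_e(s)y_e(s)\Big).$$
All terms are positive, and initially $\Psi=\|w^\circ\|$. We show by induction that $\Psi$ never increases. An audit cannot increase it, because $Y\ge\sum_sb_e(s)y_e(s)$.

Let $w_t^\circ$ be the live part of $w^\circ$ at the start of round $t$. A dead level of $w^\circ$ contributes more than $v_e/\eta$ to $\Psi$, so
$$\|w_t^\circ\|\ge\|w^\circ\|-\eta\Psi\ge(1-\eta)\tau.$$
Hence $\Sigma_t$ contains a mixture of $(\pi^\circ,w_t^\circ)$ and $(\pi^\circ,\emptyset)$ with positive weight on the former. Step 3 changes $\Psi$ by
$$-\eta\,\mathbb E_{\sigma_t}\sum_{e\in w\cap w_t^\circ}c_e\,y_e(\pi),$$
which is nonpositive by Lemma A.1. This completes the induction, and shows that all $T$ rounds are run.

**Bounding the utility.** In an audit, let $\mu^+$ be the mass decided to be positive. Then $Y\le2\mu^+-(1-\eta)\mu$, so trust changes by at most $\eta h_e(2\mu^+-(1-5\eta)\mu)$.

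A circuit $s$ decided to be positive for $(q,v)$ has $\underline u_q(s)\ge v$, and a proposal has at most one level per query. As in (4), it follows that
$$\sum_{\text{audits}}h_e\mu^+\le\gamma\sum_t\mathbb E_{\sigma_t}\underline U(\pi)\le\gamma T\,U(\hat\pi).$$
The final total trust is positive, so
$$0\le|\Lambda|+\gamma\eta T\big(2U(\hat\pi)-(1-5\eta)(1-\eta)\tau\big).$$
Since $|\Lambda|/(\gamma\eta T)\le\eta\tau$, we obtain $2U(\hat\pi)\ge(1-7\eta)\tau$. ∎

It remains to find the right target. We do so with coarse levels, which are cheaper.

**Estimating OPT.** We maintain $\alpha$ and $\rho$ with $\mathrm{OPT}\in[\alpha,\rho\alpha]$, starting from $\alpha=\sum_q\bar u_q/R$ and $\rho=R$. While $\rho>3^8$, put $\beta=\rho^{1/4}$ and use the levels $(q,\bar u_q\beta^{-i})$ for $0\le i\le\lceil\log_\beta(2R)\rceil$.

Rounding $\pi^*$ to these levels drops at most $\mathrm{OPT}/2$ and loses a factor of at most $\beta$ on the rest. So some honest proposal claims at least $\mathrm{OPT}/(2\beta)$. Run Lemma A.2 with $\tau=\alpha\beta$ and $\eta=1/21$, and evaluate its output with one score per query.

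- If $U(\hat\pi)\ge\tau/3$, then $\mathrm{OPT}\in[\alpha\beta/3,\rho\alpha]$. Replace $\alpha$ by $\alpha\beta/3$.
- Otherwise, the lemma implies $\mathrm{OPT}<2\beta\tau=2\rho^{1/2}\alpha$. Keep $\alpha$.

In both cases we may replace $\rho$ by $\rho^{7/8}$. A stage uses $O(\log R/\log\rho)$ levels per query. These bounds form a geometric series with sum $O(\log R)$.

**Bounding distortion.** Once $\rho\le3^8$, set $\eta=\epsilon/30$ and use the fine levels. Run Lemma A.2 for each of the $O(1/\eta)$ targets $\tau=\frac\alpha2(1+\eta)^i\le\rho\alpha$ with $i\ge0$. Evaluate the outputs and return the best one.

By (2), some target lies between $(1-3\eta)\mathrm{OPT}$ and $\|w^*\|$. The returned policy therefore has utility at least
$$\tfrac12(1-10\eta)\,\mathrm{OPT}\ge\frac{\mathrm{OPT}}{2+\epsilon}.$$
Over all calls, each query has $O_\epsilon(\log R)$ levels. Both bounds on the number of scores now follow from Lemma A.2. ∎

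### A.3 Proof of Theorem 3.3(b)

To cap the cost of each query, we let its levels share one trust, and we replace buffers by random audits.

**Defining the algorithm.** Use the fine levels with $\eta=\epsilon/30$, and set
$$B=\frac3{\eta^2},\quad H=\frac{4R}{\eta^3},\quad\gamma=(2B)^{-L},\quad T=\Big\lceil\frac R{\gamma\eta^2}\Big\rceil,\quad\lambda=\frac1{\eta^2T}.$$
Each level has a doubt $d_e$ and each query has a trust $h_q$, all initially $1$. A level $e=(q,v)$ is live while $d_e\le B$ and $h_q\le H$. For $t=1,\dots,T$:

1. Put $r_e=\gamma v/(\bar u_qh_q)$ for $e=(q,v)$. Apply Lemma A.1 with $c_e=r_ev_ed_e$, this $\lambda$, and all distributions over proposals using only live levels. Draw $(\pi_t,w_t)$ from the result.
2. For each $e=(q,v)\in w_t$, with probability $r_e$, obtain $y=y_e(\pi_t)$ with one score and update
$$d_e\leftarrow d_e(1-\eta y),\qquad h_q\leftarrow h_q(1+\eta y+3\eta^2).$$

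Return $\pi_t$ for a uniformly random $t$. Dead levels are never audited, so they stay dead.

**Bounding the number of scores.** We always have $d_e\le2B$ and $h_q\le2H$. Each audit on $q$ multiplies $h_q\prod_{e=(q,v)}d_e$ by $1+2\eta^2-3\eta^3y\ge1+\eta^2$. Hence $h_q\ge\gamma$, so $r_e\le1$. The number of audits on $q$ is at most
$$\frac{\ln(2H)+L\ln(2B)}{\ln(1+\eta^2)}=O_\epsilon(\log R).$$

**Half of the claimed value is real.** Let $\overline U$ and $\overline W$ be the averages over $t$ of $\mathbb E\,U(\pi_t)$ and $\mathbb E\|w_t\|$. Given the state and the proposal, the expected change of $\sum_q\bar u_qh_q$ in round $t$ is
$$\gamma\eta\sum_{e\in w_t}v_e\big(y_e(\pi_t)+3\eta\big)\le\gamma\eta\big(2U(\pi_t)-(1-3\eta)\|w_t\|\big).$$
This potential is positive and starts at no more than $R\cdot\mathrm{OPT}$. Summing over $t$ gives
$$(1-3\eta)\overline W\le2\overline U+\eta\,\mathrm{OPT}.\tag{5}$$
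In particular, $\overline W\le2.5\,\mathrm{OPT}$.

**The claimed value is nearly optimal.** Take $(\pi^*,w^*)$ from (2). Let $w_t^*$ be its live part in round $t$, and let $\overline W^*$ be the average of $\mathbb E\|w_t^*\|$. Put $\Psi=\sum_{e\in w^*}v_ed_e$. Given the state, the expected change of $\Psi$ is
$$-\eta\,\mathbb E\sum_{e\in w_t\cap w_t^*}c_ey_e(\pi_t)\le\eta\lambda\big(\mathbb E\|w_t\|-\|w_t^*\|\big),$$
by Lemma A.1 applied to the honest proposal $(\pi^*,w_t^*)$. Summing over $t$,
$$0\le\mathbb E\,\Psi_{\mathrm{final}}\le\mathrm{OPT}+(\overline W-\overline W^*)/\eta.$$
It follows that $\overline W\ge\overline W^*-\eta\,\mathrm{OPT}$ and $\mathbb E\,\Psi_{\mathrm{final}}\le3\,\mathrm{OPT}/\eta$.

The levels of $w^*$ that die through doubt have expected total value at most $\mathbb E\,\Psi_{\mathrm{final}}/B\le\eta\,\mathrm{OPT}$. For $h_q$ to exceed $H$, query $q$ must be audited while $h_q>H/2$. This has probability at most $2\gamma T/H\le\eta$. Together with (2), these bounds give $\overline W^*\ge(1-4\eta)\mathrm{OPT}$.

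**Bounding distortion.** We now have $\overline W\ge(1-5\eta)\mathrm{OPT}$. By (5), $2\overline U\ge(1-9\eta)\mathrm{OPT}$, so the distortion is at most $2+\epsilon$.

**Running time.** We may take $\epsilon$ rational. Then $T=R^{O_\epsilon(1)}$, and each doubt or trust is a product of $O_\epsilon(\log R)$ fixed rationals.

Encode a proposal by the indicators of the triples (query, circuit, claimed level or no claim) that it selects, and let $P$ be the convex hull of these vectors. The payoff $A$ is bi-affine on $P\times P$. A linear function can be maximized over $P$ with one oracle call, by giving each query and circuit the reward of its best available claim.

For rational polytopes of polynomial encoding complexity, linear optimization and separation are polynomial-time equivalent. Either one allows us to find a point and to decompose a point into vertices [GLS88, Chapter 6]. We can separate over $\{x\in P: A(x,x')\ge0\text{ for all }x'\in P\}$ by separating over $P$ and computing a best response. We can therefore find an equilibrium and sample a proposal from it in polynomial time. ∎

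### A.4 Proof of Theorem 3.4

We first construct hard instances with an arbitrary feasible set, and then embed them in a pretrained model.

**Defining the instances.** Fix integers $L,j\ge1$ and put $N=K^{L+2}$ and $X=4^j$. The *paired instance* has $N$ teams, each consisting of a left query and a right query. The options are a null option of utility $0$ and the pairs $(\ell,x)\in[L]\times[X]$. We call $\ell$ the *tier*. An assignment is feasible if teammates receive the same option and at most $NK^{-\ell}$ teams receive tier $\ell$.

All queries rank the null option last and prefer higher tiers. Within a tier, left queries prefer larger $x$ and right queries prefer smaller $x$.

Each team independently draws thresholds $\theta_1,\dots,\theta_L$ and a *lucky tier* $J\in\{0,\dots,L\}$, all independent. The thresholds are uniform in $[X]$, and $\Pr[J=\ell]=K^{-\ell}$ for $\ell\ge1$. Thus $\Pr[J=0]\ge1/2$. Option $(\ell,x)$ has utility $K^{\ell-1}$, except that it has utility $K^\ell$

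- for the left query, if $x\ge\theta_\ell$;
- for the right query, if $x<\theta_\ell$, or if $x=\theta_\ell$ and $J=\ell$.

These utilities are consistent with the fixed rankings. A team gets $K^\ell+K^{\ell-1}$ from any option in tier $\ell$, except that its *lucky option* $(J,\theta_J)$ gives $2K^J$.

The *single instance* is the same, with $X=1$ and the left queries deleted.

**Lemma A.3.** *Suppose an algorithm requests an average of $k$ scores per query, in expectation over the instance and its own randomness.*

*(a) On the paired instance, $\mathbb E\,\mathrm{OPT}\ge2NL(1-1/K)$ and*
$$\mathbb E\,U(\hat\pi)\le NL\Big(1+\frac1K+2^{-j}+\frac{4k+1}{jL}\Big).$$

*(b) On the single instance, $\mathbb E\,\mathrm{OPT}\ge NL(1-1/K)$ and*
$$\mathbb E\,U(\hat\pi)\le NL\Big(\frac1K+\frac{2k+1}L\Big).$$

*Proof.* **Bounding the optimum.** The number $G_\ell$ of teams with lucky tier $\ell$ is binomial with mean $c=NK^{-\ell}\ge K^2$. Hence
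$$\mathbb E\min\{G_\ell,c\}\ge c-\sqrt c\ge c(1-1/K).$$
Giving $\min\{G_\ell,c\}$ of these teams their lucky option, for every $\ell$, proves both bounds on $\mathbb E\,\mathrm{OPT}$.

**Bounding the algorithm.** Apart from the bonuses of lucky options, a feasible assignment earns at most $NL(1+1/K)$ in the paired instance and $NL/K$ in the single instance. A bonus in tier $\ell$ is at most $K^\ell$.

Fix a team. A *probe* is a score on one of its queries, or the final choice of its option. Tier $\ell$ is *hit* if $(\ell,\theta_\ell)$ is probed. With all other randomness fixed, the executions with $J=\ell$ and $J=0$ agree until tier $\ell$ is hit. The expected bonus of the team is therefore at most
$$\sum_\ell K^{-\ell}\cdot K^\ell\cdot\Pr[\text{tier }\ell\text{ is hit}\mid J=0]=\mathbb E[\text{number of tiers hit}\mid J=0].\tag{6}$$
Conditioning on $J=0$ at most doubles the expected number of scores on the team. Summed over teams, the conditional expected numbers of probes are thus at most $N(4k+1)$ in the paired instance and $N(2k+1)$ in the single instance. Each probe hits at most one tier, which proves (b).

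For (a), set $J=0$ and fix all randomness except $\theta_\ell$. A score in tier $\ell$ reveals only whether $x\ge\theta_\ell$. The first $j$ probes in that tier therefore lie in a fixed set of fewer than $2^j$ options. They hit with probability at most $2^j/X=2^{-j}$.

The number of tiers with more than $j$ probes is at most the number of probes divided by $j$. Summing (6) over teams bounds the expected bonus by $NL2^{-j}+N(4k+1)/j$. ∎

**Defining the pretrained model.** The router $g$ is unrestricted, so we must stop it from bypassing the feasibility constraints. Set
$$L=\lfloor\tfrac14\log_Km\rfloor,\qquad j=\lfloor\tfrac18\log_2m\rfloor,$$
and choose a prime $p\in[m/2,m]$. Take either instance, and let $\mathcal O$ be its set of options. We have $K^L\le m^{1/4}$ and $|\mathcal O|\le1+Lm^{1/4}$. So for large $m$,
$$2K^L|\mathcal O|^2\le p-1.\tag{7}$$

Identify $\mathcal O$ with a subset of $\mathbb F_p$, and let $\mathcal Z=\mathbb F_p\subseteq\mathcal S$. The queries form independent copies of the instance, one for each $(a,b)\in\mathbb F_p^\times\times\mathbb F_p$. In copy $(a,b)$, circuit $ao+b$ plays the role of option $o$. All other circuits have utility $0$ and are ranked last in a fixed order.

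A map $\phi\in\Phi$ chooses a feasible assignment $f$ in each copy, and sends each query $q$ of that copy to $af(q)+b$. Every such choice is allowed. With $g$ the identity, the model can attain the optimum in every copy.

**Limiting the router.** Fix any $g:\mathcal Z\to\mathcal S$. Call a copy *broken* if $g(ao+b)=ao'+b$ for some distinct $o,o'\in\mathcal O$. For fixed $o\ne o'$, the map $(a,b)\mapsto(ao+b,ao'+b)$ is a bijection onto the $p(p-1)$ ordered pairs of distinct field elements. At most $p$ of these pairs have the form $(z,g(z))$. The fraction of broken copies is therefore at most $|\mathcal O|^2/(p-1)$.

A copy has total utility at most $2NK^L$. By (7), broken copies contribute at most $N$ to the average utility per copy. In an unbroken copy, every query receives either its option under $f$ or utility $0$.

**Bounding distortion.** Remove ties by adding $i/(2m)$ to the utility of each query's $i$-th worst circuit. This does not change the information in a score. It does not lower the optimum, and it adds at most $N$ per copy to any policy. Rescaling to $[0,1]$ does not affect distortion.

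For each copy, a post-training algorithm induces an algorithm for the underlying instance: simulate the other copies, and output the assignment that $\phi$ chooses in this one. The bounds of Lemma A.3 are affine in the expected number of scores, so we may average them over copies. The router and the tie-breaking together add at most $2N$ per copy.

An algorithm with distortion $D$ satisfies $\mathbb E\,\mathrm{OPT}\le D\,\mathbb E\,U(\hat\pi)$. The two instances therefore give
$$D\ge\frac{2(1-1/K)}{1+1/K+2^{-j}+\frac{4k+1}{jL}+\frac2L}\qquad\text{and}\qquad D\ge\frac{1-1/K}{1/K+\frac{2k+3}L}.$$
Both $L$ and $j$ are $\Theta_K(\log m)$, so the theorem follows. ∎

### A.5 Proofs of Theorem 3.2 and Corollary 4.1

*Proof of Theorem 3.2.* For $D>2$, the upper bounds are Theorem 3.3 with $R=m$.

For $D<2$, we use the method of [ABFV21]. For each fine level $(q,v)$, a binary search finds all circuits with $u_q(s)\ge v$. This takes $O_\eta(\log^2m)$ scores on each query and identifies all honest proposals. By (2), the one with the largest claimed value has utility at least $(1-2\eta)\mathrm{OPT}$. A small enough constant $\eta$ gives distortion at most $D$.

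For the lower bounds, apply Theorem 3.4. For any fixed $D$, choosing $K>D+1$ in the second term forces $k=\Omega(\log m)$. For $D<2$, choosing $K$ with $2(K-1)/(K+1)>D$ in the first term forces $k=\Omega(\log^2m)$. These bounds apply in particular to capped algorithms. ∎

*Proof of Corollary 4.1.* The upper bounds are Theorem 3.3 with $R=n$.

For the lower bound in (a), take the single instance with $K>D+1$ and $L=\lfloor\log_Kn\rfloor-2$. Its feasible assignments are the alternatives. Add voters with zero utility until there are $n$ voters. Since $n<KN$, Lemma A.3(b) applies with $Kk$ in place of $k$, and forces $k=\Omega(\log n)$.

Part (b) is Example 3.1, padded in the same way. ∎
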